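\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}_{\#}}
\newcommand{\BVb}{BV_{\rm binary}(D)}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\title{An elementary route from Bayesian phase-field
to perimeter regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phase-field priors connect Bayesian inversion for binary functions with
classical perimeter regularization. Dunbar, Dunlop, Elliott, Hoang and Stuart
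made this connection by identifying the $\Gamma$-limit of the maximum a
posteriori (MAP) objective function, drawing on the theory of the extended
Fisher--Kolmogorov equation. In this paper their theorem is given a short,
self-contained proof. Two devices are used: (i) a Lipschitz function on the
phase plane reduces the lower bound to an integration by parts; (ii) an average
over the levels of a mollified image reduces the upper bound to Fubini's
theorem. The proof needs no slicing, blow-up, smooth interfaces or optimal
profile.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

Set $D=(0,1)^d$, and write $\BVb$ for the functions of bounded variation on $D$
with values in $\{\pm1\}$. Suppose that such a function $u$ is observed through
$y=Ku+\ep^c\eta$, where $K:L^1(D)\to\R^J$ is linear and bounded and
$\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Dunbar, Dunlop,
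Elliott, Hoang and Stuart \cite{DDEHS} place a phase-field prior on $u$. Under
their parameter scalings the MAP objective function is a multiple of
\begin{multline}\label{eq:I}
I^\ep(u)=\int_D\Bigl(\frac{\delta\ep^3}{2}|\Delta u|^2
+\frac{\delta q\ep}{2}|\nabla u|^2+\frac{r}{4\ep}(1-u^2)^2
+\delta\tau^2\ep^a u^2\Bigr)\dd x\\
+\frac12\bigl|\Sigma^{-\frac12}(y-Ku)\bigr|^2
\end{multline}
for $u$ in the periodic Sobolev space $H^2_\#(D)$, with $I^\ep=+\infty$ on the
rest of $L^1(D)$. The constants $\delta,r,\tau,a>0$ and $q\ge0$ are fixed. The
dimensions considered in \cite{DDEHS} are $d=2,3$; here any $d\ge1$ is allowed.

The main theorem of \cite[section 3]{DDEHS} states that, as $\ep\to0$, the
functionals $I^\ep$ $\Gamma$-converge to the least squares misfit plus an
explicit multiple of the total variation. Our goal is to prove this from first
principles, as simply as possible.

\subsection{Background}

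For energies involving only first derivatives, the lower bound has a very short
proof, due to Modica and Mortola \cite{MM,Modica}. One composes $u$ with the
function giving the least cost of travel from a well, and observes that the
energy density controls the gradient of the composition; see \cite{Baldo,FT} for
vector-valued versions. Applied to \eqref{eq:I} this argument discards the
Laplacian. It therefore misses the sharp constant, and it gives nothing when
$q=0$.

Second order energies have been treated by longer arguments. The proof in
\cite{DDEHS} quotes the lower bound from Hilhorst, Peletier and Sch\"atzle
\cite{HPS}. It adapts their recovery sequence, which uses a smooth interface,
its signed distance function, and the existence and exponential decay of an
optimal profile. Fonseca and Mantegazza \cite{FM} treat the case $q=0$ with the
Hessian in place of the Laplacian, which makes no difference for periodic
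functions. Gradient terms of either sign and derivatives of higher order are
studied in \cite{BDS,BDT,CDFL,CSZ}; a recent survey is \cite{Braides}.

The most direct earlier route known to us is that of \cite{FM} and of Brusca,
Donati and Solci \cite{BDS}. It has three stages. First a one dimensional theorem
is proved, by isolating transition intervals at whose ends the derivative is
small and then correcting the end values. Next the lower bound is carried to
higher dimensions by slicing and blow-up, using the structure theory of sets of
finite perimeter. Finally the upper bound is proved by approximating with
regular interfaces and integrating in a tubular neighbourhood.

We return instead to the idea of Modica and Mortola, and measure the cost of
travel in the phase plane. The ingredients have precedents. The inequality
satisfied by this cost is the dynamic programming inequality of optimal control.
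Costs of joining a point of the phase plane to a well in unit time serve in
\cite{CSZ,FM} to correct end values. Bounding an energy density below by a
divergence is the method of entropies, or calibrations, familiar from the
Aviles--Giga problem \cite{IM,JK}. Odd reflection of profiles is a standard
device for symmetric fourth order problems. Our average over levels is modelled
on the coarea argument by which sets of finite perimeter are approximated with
smooth ones \cite[Theorem 3.42]{AFP}, and a different construction of recovery
sequences from mollifications is due to Poliakovsky \cite{Pol}. We are not aware
of an earlier proof of a second order $\Gamma$-limit of this type along the
lines given here.

\subsection{Our Contribution}

Each of the three stages above is replaced by something more elementary.

\begin{enumerate}
\item The one dimensional theory is reduced to a single lemma about a Lipschitz
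function $\Lambda$ on $\R^2$. Transitions of a sequence of bounded energy never
have to be located, counted or modified.

\item The sharp lower bound is obtained by differentiating
$\Lambda(u,\ep\,\xi\cdot\nabla u)$ in the direction of $\xi$, where $\xi$ is a
test field from the definition of total variation.

\item The upper bound is obtained by placing a transition layer on each level
set of a mollification of $u$ and computing the mean energy. No level set needs
to be regular.
\end{enumerate}

The tools are mollification, the compact embedding $H^2(0,1)\subset C^1[0,1]$,
and the almost everywhere differentiability of Lipschitz functions. We also make
explicit that the total variation in the limit must be the periodic one
(Remark~\ref{rem:periodic}), and we obtain compactness as a by-product.

\subsection{Some Notation}

Functions on $D$ are extended periodically to $\R^d$, and the subscript $\#$
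marks spaces of periodic functions. We write $\|\cdot\|_p$ for the norm of
$L^p(D)$, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm
of a matrix. Always $0<\ep\le1$. Unless stated otherwise, $C$ denotes a constant
depending only on $d,\delta,q,r$. The periodic total variation of $u\in L^1(D)$
is
\begin{equation}\label{eq:TV}
\TV(u)=\sup\Bigl\{-\int_D u\dv\xi\dd x:\
\xi\in C^\infty_\#(D;\R^d),\ |\xi|\le1\Bigr\}.
\end{equation}
It is finite exactly when $u\in BV(D)$; see Remark~\ref{rem:periodic}.

Introduce the Lagrangian
\[
L(s,p,k)=\frac{\delta}{2}k^2+\frac{\delta q}{2}p^2+\frac r4(1-s^2)^2 .
\]
For $U\in H^2_{\rm loc}(\R)$ let $e^\delta(U;A)=\int_A L(U,U',U'')\dd t$ and
$e^\delta(U)=e^\delta(U;\R)$, and let $\gamma_U(t)=(U(t),U'(t))$ be the path of
$U$ in the phase plane. The surface tension of \cite{DDEHS} is
\[
P^\delta=\inf\bigl\{e^\delta(U):\ U\in H^2_{\rm loc}(\R)\text{ odd}\bigr\}.
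\]
The first three terms of \eqref{eq:I} make up
\[
F^\ep(w)=\frac1\ep\int_D L\bigl(w,\ep|\nabla w|,\ep^2\Delta w\bigr)\dd x ,
\]
which we take to be $+\infty$ outside $H^2_\#(D)$. Since $s^2\le2+(1-s^2)^2$,
\begin{equation}\label{eq:L2}
\|1-w^2\|_2^2\le C\ep F^\ep(w),\qquad \|w\|_2^2\le 2+C\ep F^\ep(w).
\end{equation}

\subsection{Outline Of The Paper}

Section~\ref{sec:phase} constructs $\Lambda$ and establishes its properties.
Section~\ref{sec:gamma} states two estimates at fixed $\ep$ and the
$\Gamma$-convergence theorem which follows from them. Section~\ref{sec:conc}
concludes, and the results of section~\ref{sec:gamma} are proved in
Appendix~\ref{sec:A}.

\section{The Cost Of Travel In The Phase Plane}\label{sec:phase}

\subsection{Construction}

For $z\in\R^2$ let $V(z)$ be the least cost of reaching $z$ from the well $-1$:
\[
V(z)=\inf\bigl\{e^\delta(U;(-\infty,0)):\ U\in H^2_{\rm loc}(\R),\
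U=-1\text{ near }-\infty,\ \gamma_U(0)=z\bigr\}.
\]
This is finite, and $V(-1,0)=0$. Define
\[
\sigma=V(1,0),\qquad \Lambda=\min\{V,\sigma\}.
\]
Call $U\in H^2_{\rm loc}(\R)$ a \emph{transition} if $U(t)=\sign t$ for all
large $|t|$. Two $H^2$ functions which meet with equal value and slope join to
form an $H^2$ function. Hence, by translation invariance, $\sigma$ is the infimum
of $e^\delta$ over transitions. By mollification it is also the infimum over
smooth transitions.

\subsection{Properties}

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda(\gamma_U(t_2))-\Lambda(\gamma_U(t_1))\le
e^\delta(U;(t_1,t_2))$ for all $U\in H^2_{\rm loc}(\R)$ and $t_1<t_2$.
\item[(ii)] $\Lambda$ is Lipschitz on $\R^2$.
\item[(iii)] $\Lambda(-1,0)=0$ and $\Lambda(1,0)=\sigma=P^\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A competitor for $V(\gamma_U(t_1))$, continued by $U$ and translated, is a
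competitor for $V(\gamma_U(t_2))$. This proves the inequality for $V$, and
truncation at $\sigma$ preserves it.

(ii) We have $|\nabla L|\le C(1+L)$ on $\R^3$, so $\log(1+L)$ is Lipschitz. Thus
$L(X+Y)\le L(X)+C|Y|(1+L(X))$ for all $X\in\R^3$ and all $Y$ in a fixed bounded
set. Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ near $0$, and let
$\zeta\in\R^2$ with $|\zeta|\le1$. Adding $(\zeta_1+\zeta_2t)\chi(t)$ to a
competitor for $V(z)$ gives a competitor for $V(z+\zeta)$, and changes nothing
on $(-\infty,-1]$. Therefore
\[
V(z+\zeta)\le V(z)+C|\zeta|\,(1+V(z)).
\]
If $V(z)<\sigma$ this gives $\Lambda(z+\zeta)\le\Lambda(z)+C(1+\sigma)|\zeta|$.
If $V(z)\ge\sigma$ the same bound holds because $\Lambda(z)=\max\Lambda$.

(iii) Only $\sigma=P^\delta>0$ needs proof. Translate a given transition $U$ so
that $U(0)=0$. The odd extensions of its two halves lie in $H^2_{\rm loc}(\R)$,
and their energies sum to $2e^\delta(U)$. Hence $P^\delta\le\sigma$.

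Next we observe that if $e^\delta(U_n;(0,1))\to0$, then a subsequence of
$\gamma_{U_n}(0)$ tends to $(1,0)$ or $(-1,0)$. Indeed $U_n$ and $U_n''$ are
bounded in $L^2(0,1)$, so $U_n$ is bounded in $H^2(0,1)$. A subsequence then
converges in $C^1[0,1]$, and the limit has square $1$, so is constant. Since odd
functions vanish at $0$, the observation shows that $P^\delta>0$.

Finally let $U$ be odd with finite energy, and apply the observation to
$U(\cdot+n)$. After replacing $U$ by $-U$ if necessary, $\gamma_U(n)\to(1,0)$
along a subsequence, and then $\gamma_U(-n)\to(-1,0)$ by oddness. By (i) and
(ii), $\sigma=\Lambda(1,0)-\Lambda(-1,0)\le e^\delta(U)$. Hence
$\sigma\le P^\delta$.
\end{proof}

\section{Energy Estimates, $\Gamma$-Convergence And MAP Estimators}
\label{sec:gamma}

Our first estimate says that, up to a small error, the energy dominates each of
the integrals which define the total variation.

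\begin{proposition}\label{prop:lower}
If $F^\ep(w)<\infty$ and $\xi\in C^\infty_\#(D;\R^d)$ satisfies $|\xi|\le1$, then
\[
-\frac{P^\delta}{2}\int_D w\dv\xi\dd x\le
F^\ep(w)+C\ep^{1/4}\|\nabla\xi\|_\infty\bigl(1+F^\ep(w)\bigr)^{1/2}.
\]
\end{proposition}

The second bounds the mean energy of layers placed on the level sets of a smooth
function.

\begin{proposition}\label{prop:upper}
Let $U$ be a smooth transition, let $v,m\in C^\infty_\#(D)$ satisfy
$m>|\nabla v|$ everywhere, and set
\[
w^\ep_s(x)=U\Bigl(\frac{v(x)-s}{\ep\,m(x)}\Bigr),\qquad s\in[-1,1].
\]
Then, with $C$ depending also on $U$, $v$ and $m$,
\[
\int_{-1}^1F^\ep(w^\ep_s)\dd s\le\bigl(e^\delta(U)+C\ep\bigr)\int_D m\dd x .
\]
\end{proposition}

\begin{definition}
For $u\in\BVb$ let
\[
I_0^\delta(u)=\frac{P^\delta}{2}\,\TV(u)
+\frac12\bigl|\Sigma^{-\frac12}(y-Ku)\bigr|^2,
\]
and let $I_0^\delta=+\infty$ on the rest of $L^1(D)$.
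\end{definition}

The two propositions give the two halves of the theorem of \cite{DDEHS}.

\begin{theorem}\label{thm:main}
As $\ep\to0$, the functionals $I^\ep$ $\Gamma$-converge to $I_0^\delta$ in the
strong topology of $L^1(D)$. That is, for every $u\in L^1(D)$:
\begin{enumerate}
\item[(i)] if $\ep_n\to0$ and $u_n\to u$ in $L^1(D)$, then
$\liminf_{n}I^{\ep_n}(u_n)\ge I_0^\delta(u)$;
\item[(ii)] there are $u^\ep\to u$ in $L^1(D)$ with
$\limsup_{\ep\to0}I^\ep(u^\ep)\le I_0^\delta(u)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:A}. To draw conclusions about MAP estimators
one also needs compactness. This is neither part of the theorem nor used in its
proof, and results of this kind are known \cite{FM}, but the proof of
Proposition~\ref{prop:lower} yields it in a few lines.

\begin{corollary}\label{cor:compact}
If $\ep_n\to0$ and $\sup_nI^{\ep_n}(u_n)<\infty$, then $\{u_n\}$ is precompact
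in $L^1(D)$. If each $u_n$ minimizes $I^{\ep_n}$, then a subsequence converges to
a minimizer of $I_0^\delta$.
\end{corollary}

\begin{remark}\label{rem:periodic}
In \cite{DDEHS} the total variation is written $\int_D|\nabla u|$. Let $|Du|(D)$
be the variation in the open cube. The Gauss--Green formula for $BV$ functions
\cite[section 5.3]{EG} gives
\[
|Du|(D)\le\TV(u)\le|Du|(D)+\sum_{i=1}^d
\bigl\|u|_{x_i=1}-u|_{x_i=0}\bigr\|_{L^1((0,1)^{d-1})}.
\]
So the two variations are finite together. They coincide when the traces on
opposite faces agree, in particular when $\{u=1\}\subset\subset D$, which is the
case in which \cite{DDEHS} constructs a recovery sequence. In general only the
periodic reading is correct. For $u=\sign(x_1-\frac12)$ we have $|Du|(D)=2$,
whereas the field $\xi=(-\cos2\pi x_1,0,\dots,0)$ shows that $\TV(u)\ge4$. By
Theorem~\ref{thm:main}(i), no periodic sequence attains the smaller value.
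\end{remark}

\section{Conclusions}\label{sec:conc}

The link between the phase-field MAP objective and perimeter regularization
follows from two estimates at fixed $\ep$, neither of which refers to the
geometry of the limiting interface. The cases $q=0$ and $q>0$ are handled
together, and nothing need be known about the existence, monotonicity or decay of
optimal profiles.

The argument uses the setting of \cite{DDEHS}. Periodicity removes boundary terms
and lets us exchange the Laplacian for the Hessian, and the quartic potential
gives \eqref{eq:L2} and $|\nabla L|\le C(1+L)$. We make no claim about the more
general domains and potentials treated in \cite{BDS,BDT,HPS}. It would be of
interest to see how much of that theory can be recovered in the same way.

\appendix
\section{Proofs Of Main Results}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The mollifications of $w$ converge to it in $H^2$ and in $L^4$, so we may assume
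that $w$ is smooth. Set
\[
f=\Lambda(w,\ep\,\xi\cdot\nabla w),\qquad
g=\frac1\ep L\bigl(w,\ep|\nabla w|,\ep^2|\nabla^2w|\bigr),\qquad
\rho=\ep|\nabla w|+|1-w^2| .
\]
Periodicity gives $\|\nabla^2w\|_2=\|\Delta w\|_2$, so $\int_Dg\dd x=F^\ep(w)$.

The function $f$ is periodic and Lipschitz. Let $x$ be a point at which it is
differentiable, and put $x_t=x+\ep t\,\xi(x)$ and $U(t)=w(x_t)$. Then
$U'(t)=\ep\,\xi(x)\cdot\nabla w(x_t)$. For $t\ge0$ this differs from
$\ep\,\xi(x_t)\cdot\nabla w(x_t)$ by at most
$\ep^2t\|\nabla\xi\|_\infty|\nabla w(x_t)|$. Parts (i) and (ii) of
Lemma~\ref{lem:Lambda} therefore give
\[
f(x_t)-f(x)\le e^\delta(U;(0,t))+C\ep^2t\,\|\nabla\xi\|_\infty|\nabla w(x_t)| .
\]
Divide by $\ep t$ and let $t\downarrow0$. Since $|U'(0)|\le\ep|\nabla w(x)|$ and
$|U''(0)|\le\ep^2|\nabla^2w(x)|$, we obtain
\begin{equation}\label{eq:key}
\xi\cdot\nabla f\le g+C\|\nabla\xi\|_\infty\,\rho
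\qquad\text{almost everywhere.}
\end{equation}

By Lemma~\ref{lem:Lambda}(iii), the Lipschitz function
$\Lambda(s,p)-\frac12P^\delta(1+s)$ vanishes at $(\pm1,0)$. As
$\bigl||s|-1\bigr|\le|1-s^2|$, it follows that
\begin{equation}\label{eq:close}
\bigl|f-\tfrac12P^\delta(1+w)\bigr|\le C\rho .
\end{equation}
Integrate \eqref{eq:key} by parts, and use \eqref{eq:close} and
$\int_D\dv\xi\dd x=0$. The result is
\[
-\frac{P^\delta}{2}\int_Dw\dv\xi\dd x\le
F^\ep(w)+C\|\nabla\xi\|_\infty\|\rho\|_1 .
\]
Finally, $\|\nabla w\|_2^2\le\|w\|_2\|\Delta w\|_2$ and
$\|\Delta w\|_2^2\le C\ep^{-3}F^\ep(w)$. Together with \eqref{eq:L2} these give
\begin{equation}\label{eq:rho}
\|\rho\|_1\le\ep\|\nabla w\|_2+\|1-w^2\|_2
\le C\ep^{1/4}\bigl(1+F^\ep(w)\bigr)^{1/2},
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Choose $T>0$ with $U(t)=\sign t$ for $|t|\ge T$. Write $h=(v-s)/m$, $t=h/\ep$
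and $w=w^\ep_s=U(t)$. The energy density of $w$ vanishes where $|t|>T$. Where
$|t|\le T$ we have, uniformly in $x$ and $s$,
\[
|\nabla h|=\frac{|\nabla v-\ep t\,\nabla m|}{m}\le1+C\ep,
\qquad|\Delta h|\le C .
\]
Since $\ep\nabla w=U'(t)\nabla h$ and
$\ep^2\Delta w=U''(t)|\nabla h|^2+\ep U'(t)\Delta h$, at such points
\[
L\bigl(w,\ep|\nabla w|,\ep^2\Delta w\bigr)\le
L\bigl(U(t),U'(t),U''(t)\bigr)+C\ep .
\]
For fixed $x$ the map $s\mapsto t$ is affine, with
$|\mathrm ds|=\ep\,m(x)|\mathrm dt|$. Hence
\[
\frac1\ep\int_{-1}^1L\bigl(w,\ep|\nabla w|,\ep^2\Delta w\bigr)\dd s
\le m(x)\bigl(e^\delta(U)+2TC\ep\bigr).
\]
Now integrate over $x\in D$ and apply Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The misfit is continuous on $L^1(D)$. The term $\delta\tau^2\ep^a\|\cdot\|_2^2$
is non-negative, and by \eqref{eq:L2} it tends to zero along any family on which
$F^\ep$ is bounded. It thus suffices to prove (i) and (ii) for $F^\ep$, with the
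limit equal to $\frac12P^\delta\,\TV$ on $\BVb$ and to $+\infty$ elsewhere.

(i) We may assume that $F^{\ep_n}(u_n)\to\ell<\infty$ and that $u_n\to u$ almost
everywhere. By \eqref{eq:L2} and Fatou's lemma, $|u|=1$ almost everywhere. Apply
Proposition~\ref{prop:lower} to $u_n$, let $n\to\infty$, and then take the
supremum over $\xi$. This gives $\frac12P^\delta\,\TV(u)\le\ell$. As
$P^\delta>0$, it also shows that $u\in\BVb$.

(ii) We may assume that $u\in\BVb$. Fix $n\ge1$. Let $v$ be a mollification of
$u$, by a non-negative kernel, with $\|v-u\|_1\le n^{-2}$. Then $|v|\le1$, and
moving the kernel onto $\xi$ in \eqref{eq:TV} shows that
$\|\nabla v\|_1\le\TV(u)$. Put $m=(|\nabla v|^2+n^{-2})^{1/2}$, so that
$\int_Dm\dd x\le\TV(u)+\frac1n$. Since $\sigma=P^\delta$, there is a smooth
transition $U$ with $e^\delta(U)\le P^\delta+\frac1n$.

Let $w^\ep_s$ be as in Proposition~\ref{prop:upper}. By dominated convergence,
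\[
\lim_{\ep\to0}\frac12\int_{-1}^1\|w^\ep_s-u\|_1\dd s
=\int_D\frac12\int_{-1}^1|\sign(v-s)-u|\dd s\dd x=\|v-u\|_1\le n^{-2},
\]
where the second equality uses $|u|=1$ and $|v|\le1$. Combining this with
Proposition~\ref{prop:upper}, we find $\ep_n>0$ such that, for all
$\ep\le\ep_n$,
\[
\frac12\int_{-1}^1\Bigl(F^\ep(w^\ep_s)+n\|w^\ep_s-u\|_1\Bigr)\dd s\le B_n:=
\frac12\Bigl(P^\delta+\frac1n\Bigr)\Bigl(\TV(u)+\frac1n\Bigr)+\frac2n .
\]
For each such $\ep$ the integrand is at most $B_n$ for some $s$. Arrange that
$\ep_n$ decreases strictly to $0$, and for $\ep_{n+1}<\ep\le\ep_n$ let $u^\ep$ be
the corresponding $w^\ep_s$. Then $\|u^\ep-u\|_1\le B_n/n$ and
$F^\ep(u^\ep)\le B_n$. Since $B_n\to\frac12P^\delta\,\TV(u)$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
Here $C$ may also depend on the energy bound. For precompactness we may assume,
by mollification, that each $u_n$ is smooth. In the proof of
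Proposition~\ref{prop:lower} take $w=u_n$, and let $\xi$ be the coordinate vector
$\mathbf e_i$. Then \eqref{eq:key} reads $\partial_if\le g$. Since $\partial_if$
has mean zero and $g\ge0$, we get $\|\partial_if\|_1\le2F^{\ep_n}(u_n)\le C$. By
\eqref{eq:close} and \eqref{eq:rho},
\[
\|u_n(\cdot+h\mathbf e_i)-u_n\|_1\le C\bigl(|h|+\ep_n^{1/4}\bigr),
\qquad h\in\R .
\]
Translation is continuous in $L^1$ for each fixed $n$, and $\ep_n\to0$, so the
left side tends to zero with $h$ uniformly in $n$. The $u_n$ are bounded in $L^1$
by \eqref{eq:L2}, and the Kolmogorov--Riesz theorem gives precompactness.

Minimizers have bounded energy, by comparison with the constant function $1$, so
a subsequence converges to some $u$. Given $\tilde u\in L^1(D)$, let
$\tilde u^\ep$ be as in Theorem~\ref{thm:main}(ii). Along the subsequence,
\[
I_0^\delta(u)\le\liminf_nI^{\ep_n}(u_n)\le
\limsup_nI^{\ep_n}(\tilde u^{\ep_n})\le I_0^\delta(\tilde u).\qedhere
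\]
\end{proof}

\end{document}
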